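# The Limits of Benign Landscapes for Learning a Single Neuron with Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some neuron $x\mapsto\sigma(w\cdot x)$ has square loss $\epsilon$ under a well-behaved distribution. Diakonikolas, Kontonis, Tzamos and Zarifis (COLT 2022) showed that, for sigmoidal $\sigma$, every stationary point of a regularized square loss has loss $O(\epsilon)$. For unbounded activations with slope ratio $\kappa$, they showed that gradient descent reaches $O(\kappa^4\epsilon)$. We determine how far such guarantees can be improved by changing the objective. We allow any loss, any regularizer, any number of parameters, and any continuous map from parameters to neurons. In high dimension, the best bound that can hold at all stationary points is:

- $\widetilde\Theta(\kappa^{2/5})\,\epsilon$ for unbounded activations.
- $\widetilde\Theta(\epsilon^{2/3})$ for a sigmoidal neuron with a bias, so that no constant factor is possible.
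- Exactly $2\epsilon$ for the ReLU under the Gaussian distribution.

The lower bounds are topological and unconditional. The first two are matched by exponentially large objectives, through a Helly-type theorem for well-behaved distributions. For objectives of polynomial size, a polynomial gap in the first two settings persists at second-order stationary points.

## 1 Introduction

### 1.1 Background and Motivation

A common way to explain the success of gradient methods is to prove that the landscape is *benign*: every stationary point of the objective is a good hypothesis. When a natural objective fails this test, one tries to repair it with a different loss, a regularizer, or more parameters. We ask what such repairs can achieve for a single neuron with adversarial label noise.

**Definition 1.1 (Corrupted Instances).** Let $\sigma$ be non-decreasing and Lipschitz, and let $D$ be a distribution of $(x,y)\in\mathbb R^d\times\mathbb R$. Put $X=x$, or $X=(x,1)$ for a neuron with a bias, and define
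$$F_D(w)=\mathbf E[(\sigma(w\cdot X)-y)^2].$$
The instance $D$ is *$\epsilon$-corrupted* if $\inf_{\|w\|_2\le W}F_D(w)\le\epsilon$. We take $W=\infty$ for bounded $\sigma$, and otherwise fix any finite $W\ge3\sqrt\epsilon$.

**Definition 1.2 (Landscape).** A *landscape with $p$ parameters* consists of a nonempty compact convex set $\mathcal T\subset\mathbb R^p$, a loss $\ell(\theta;x,y)$, and a continuous *decoder* $\theta\mapsto w(\theta)$. We assume that $\ell$ and $\nabla_\theta\ell$ are measurable, continuous in $(\theta,y)$, and polynomially bounded in $(x,y)$.

The objective is $G_D(\theta)=\mathbf E_D[\ell(\theta;x,y)]$. A point $\theta\in\mathcal T$ is *stationary* if $\nabla G_D(\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\mathcal T$. The *error* of the landscape on a class of marginals is the supremum of $F_D(w(\theta))$ over $\epsilon$-corrupted $D$ with marginal in the class and stationary $\theta$.

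The landscape may depend on $\sigma,\epsilon,d,W$ and need not be efficiently computable. Regularizers can be absorbed into $\ell$. An unconstrained objective is covered if its gradient points outward on a large sphere, since restricting it to the ball then creates no new stationary points.

**Related Prior Work.** Our starting point is [DKTZ22], which gave the guarantees quoted in the abstract. Later work weakened the distributional assumptions, with ratio $\mathrm{poly}(\kappa)$ [WZDD23], and obtained ratio $O(\kappa)$ for bi-Lipschitz activations [GGKS23]. Under Gaussian marginals, a universal constant is achievable for all monotone Lipschitz activations [ZWDD25]. ReLUs even admit approximation schemes, both improper [DGKKS20] and, with a bias, proper [PTAS27]. Computational lower bounds are known for additive error [DKPZ21] and for unrestricted marginals [DKMR22].

Earlier lower bounds on objectives treat particular families. These include the unregularized square loss [DKTZ22] and, for halfspaces, convex margin losses [DKTZ20] and the logistic loss [JAAKK22].

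Two topological results are closest to ours in method. Kainen, Kůrková and Vogt [KKV01] rule out continuous approximation by neural networks within a fixed *additive* error of the best. Chornomaz, Moran and Waknine [CMW24] use a Borsuk–Ulam theorem to bound from below the *dimension* of convex reductions of realizable classification. Neither bounds an approximation ratio. This leaves the following question:

> *What is the smallest error of a landscape for a single neuron, if we may design the objective freely?*

### 1.2 Our Results

**Distributional Assumptions.** The case $k=2$ below is the class of [DKTZ22].

**Definition 1.3 (Well-behaved Distributions).** Let $k\ge2$ and $L,R\in(0,1]$. An isotropic distribution is *well-behaved of order $k$* if its projection on each subspace of dimension at most $k$ has a density $\gamma$ with $\gamma(x)\ge L$ for $\|x\|_2\le R$, and $\gamma(x)\le L^{-1}e^{-L\|x\|_2}$ everywhere.

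We fix $k$, and fix any $L,R$ that are sufficiently small in terms of $k$. The informal statements below take $k=2$ and $d$ large.

**Unbounded Activations.** Call $\sigma$ *$\kappa$-unbounded* if it is non-decreasing, $\kappa$-Lipschitz, and has slope at least $1$ on $[0,\infty)$. After rescaling $w$, these are the $(\alpha,\lambda)$-unbounded activations of [DKTZ22], with $\kappa=\lambda/\alpha$.

**Theorem 1.4 (Informal: Unbounded Activations).** *For some $\kappa$-unbounded activation, every landscape has error $\Omega(\kappa^{2/5}\epsilon)$ on well-behaved marginals. Every $\kappa$-unbounded activation has a landscape with error $O(\kappa^{2/5}\log\kappa)\,\epsilon$.*

**Sigmoidal Activations.** Call $\sigma$ *sigmoidal* if it is non-decreasing and Lipschitz with limits $0$ and $1$. Up to an affine rescaling, this includes the sigmoidal activations of [DKTZ22]. Their $O(\epsilon)$ guarantee does not survive the addition of a bias, whatever objective is used.

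**Theorem 1.5 (Informal: Sigmoidals with a Bias).** *For every sigmoidal neuron with a bias, the smallest error of a landscape on well-behaved marginals is $\Omega(\epsilon^{2/3})$ and $O(\epsilon^{2/3}\log(1/\epsilon))$.*

For order $k$, the two rates become $\kappa^{2/(k+3)}\epsilon$ and $\epsilon^{k/(k+1)}$. Thus no fixed order restores a constant factor.

**The Best Constant.** A barrier remains even for Gaussian marginals.

**Theorem 1.6 (Informal: Gaussian Marginals).** *The smallest error of a landscape for the ReLU is exactly $2\epsilon$. For every sigmoidal activation it is at least $(\sqrt2-o(1))\epsilon$ as $\epsilon\to0$.*

**Second-Order Stationary Points.** The bad stationary points above may be saddles. Excusing saddles does not restore a constant factor for objectives of polynomial size.

**Theorem 1.7 (Informal: Second Order).** *In the settings of Theorems 1.4 and 1.5, let $\Gamma=\kappa$ and $\Gamma=1/\epsilon$ respectively. Every smooth objective with $\mathrm{poly}(\Gamma)$ parameters has, on some $\epsilon$-corrupted instance, a second-order stationary point of loss $\Gamma^{\Omega(1)}\epsilon$. This holds even for improper and discontinuous decoders.*

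These are limits on objectives and continuous learners (Remark 3.3), and they do not bound the running time of general algorithms. The matching landscapes in Theorems 1.4 and 1.5 are exponentially large, and serve to show that the exponents are exact. The hard marginals in those theorems are not log-concave. We do not know whether $\sqrt2$ is tight.

## 2 Preliminaries

**Basic Notation.** We assume $d\ge2$, $\epsilon\in(0,1)$ and $\kappa\ge2$. For a random variable, $\|\cdot\|$ denotes the $L^2$ norm. We write $\Pi_C$ for the projection onto a closed convex set $C$. Recall that $u=\Pi_C(u-g)$ exactly when $u\in C$ and $g\cdot(u'-u)\ge0$ for all $u'\in C$.

**Asymptotic Notation.** The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $k,L,R$.

**The Two Problems.** The *biased problem* has a sigmoidal activation and $X=(x,1)$. The *unbounded problem* has a $\kappa$-unbounded activation and $X=x$. Both have marginals that are well-behaved of order $k$. We treat them together using the following quantities.

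| | $\Gamma$ | $\Psi$ | $K(\delta)$ |
|---|---|---|---|
| Biased | $1/\epsilon$ | $\epsilon^{-1/(k+1)}$ | $\delta^k/\epsilon$ |
| Unbounded | $\kappa$ | $\kappa^{2/(k+3)}$ | $(\kappa-1)^2\delta^{k+2}$ |

We use two standard facts.

**Fact 2.1 ([LV07, KLT09]).** *A centered log-concave distribution with covariance between $I/2$ and $2I$ satisfies the density bounds of Definition 1.3, with constants $L_0,R_0$ that depend only on $k$.*

**Fact 2.2 (Degree Modulo 2; see [Mil65, §4]).** *Let $Z$ be a smooth $N$-manifold without boundary, and let $H_s:Z\to\mathbb R^N$, $s\in[0,2]$, be a continuous homotopy whose zero set in $Z\times[0,2]$ is compact. If $H_0$ is smooth and has exactly one zero, at which its differential is invertible, then $H_2$ has a zero.*

Otherwise, after smoothing $H$ on a compact neighborhood of its zeros, the preimage of a small regular value would be a compact $1$-manifold with one boundary point.

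## 3 Forcing a Stationary Point

We cannot compute the stationary points of an unknown objective. Instead we vary the instance, and show that some stationary point must meet a bad hypothesis. The first lemma follows the usual existence proof for Nash equilibria.

**Lemma 3.1 (Mixtures).** *Let $D_0,\dots,D_m$ have bounded support. For every landscape, some mixture $D=\sum_j\nu_jD_j$ has a stationary point $\theta$ with*
$$F_D(w(\theta))=\max_jF_{D_j}(w(\theta)).$$

*Proof.* Let $\Delta$ be the simplex of weights, and put $f(\theta)=(F_{D_j}(w(\theta)))_{j=0}^m$. By Brouwer's theorem, the continuous map
$$(\theta,\nu)\mapsto\Big(\Pi_{\mathcal T}\big(\theta-\textstyle\sum_j\nu_j\nabla G_{D_j}(\theta)\big),\ \Pi_\Delta(\nu+f(\theta))\Big)$$
has a fixed point in $\mathcal T\times\Delta$. The first coordinate says that $\theta$ is stationary for $D$. The second says that $\nu$ maximizes $\nu\cdot f(\theta)$. ∎

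The second lemma handles instances that favor two opposite directions equally. In high dimension a stationary point could travel from $v$ to $-v$ while avoiding the origin. A parity argument shows that this cannot happen for all $v$ at once.

**Lemma 3.2 (Antipodal Families).** *Let $D_{v,t}$, for $v\in\mathbb S^{n-1}$ and $t\in[0,1]$, satisfy $D_{v,0}=D_{-v,0}$. Suppose that $\nabla G_{D_{v,t}}(\theta)$ is continuous in $(v,t,\theta)$. Then for every continuous $f:\mathcal T\to\mathbb R^n$, at least one of the following holds:*

*(a) some $D_{v,1}$ has a stationary point with $f(\theta)\cdot v\le0$;*

*(b) some $D_{v,t}$ has a stationary point with $f(\theta)=0$.*

*Proof.* Suppose that (a) fails. Let $M$ be the quotient of $\mathbb S^{n-1}\times[-1,1]$ by $(v,t)\sim(-v,-t)$. It is a compact smooth $n$-manifold whose boundary consists of the points $[v,1]$. Since $D_{v,0}=D_{-v,0}$, the instances form a family $D_z$ indexed by $z\in M$.

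For $\theta\in\mathbb R^p$, write $\bar\theta=\Pi_{\mathcal T}\theta$ and $T_z(\theta)=\Pi_{\mathcal T}(\bar\theta-\nabla G_{D_z}(\bar\theta))$. The fixed points of $T_z$ are exactly the stationary points for $D_z$. Put $b([v,t])=tv-e_1/2$, fix $\theta_0\in\mathcal T$, and define
$$H_s(z,\theta)=\begin{cases}\big(b(z),\ \theta-(1-s)\theta_0-sT_z(\theta)\big),&0\le s\le1,\\ \big((2-s)b(z)+(s-1)f(\bar\theta),\ \theta-T_z(\theta)\big),&1\le s\le2.\end{cases}$$

Every zero has $\theta\in\mathcal T$. No zero has $z=[v,1]$, because there $b(z)\cdot v\ge1/2$, and $f(\theta)\cdot v>0$ at every stationary point. So the zero set is a compact subset of $\mathrm{int}(M)\times\mathbb R^p\times[0,2]$.

The only zero of $H_0$ is $([e_1,1/2],\theta_0)$, and the differential there is invertible. By Fact 2.2, $H_2$ has a zero, which gives (b). ∎

**Remark 3.3 (Continuous Learners).** Both proofs work for any vector field $g_D(\theta)$ that is jointly continuous along the family of instances. It need not be a gradient or an expectation. Taking $g_D(\theta)=\theta-A(D)$ on a large ball extends the lower bounds of Sections 4 and 6 to every proper learner whose output $A(D)$ is continuous along these families. One example is any fixed number of population gradient steps on a smooth loss from a fixed initialization.

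## 4 Lower Bounds under Well-behaved Distributions

**Theorem 4.1 (Lower Bound).** *Every landscape has error $\gtrsim\epsilon\min(d,\Psi)$. In the biased problem this holds for every sigmoidal activation. In the unbounded problem it holds for a piecewise linear activation, depending on $\kappa,\epsilon,d,k$, with all slopes in $[1,\kappa]$.*

We first show that a well-behaved distribution can carry an arbitrary small-margin classification problem in its tail. Small cubes of bounded density also appear in the planar example of [JAAKK22].

A *pattern* is a pair $(a,Y)$ with $a\in\mathbb R^{d-1}$, $\|a\|_1\le1$ and $Y\in\{0,1\}$. A vector $c$ with $\|c\|_1\le1$ *separates* the pattern if $(2Y-1)\,c\cdot a\ge4\delta$. We write $w'$ and $x'$ for coordinates $2,\dots,d$ of $w$ and $x$.

**Lemma 4.2 (Embedding).** *Let $0<\delta\le10^{-3}$ and $1\le K\le K(\delta)$. There are boundedly supported instances $D_{a,Y}$, and in the unbounded problem an activation, with the following properties.*

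1. *Every finite mixture of the $D_{a,Y}$ has a well-behaved marginal. The mixture is $\epsilon$-corrupted if some $c$ separates all patterns outside a set of weight at most $1/(4K)$.*
2. *If $w'\cdot a\le w'\cdot\tilde a$, then $\max\big(F_{D_{a,1}}(w),F_{D_{\tilde a,0}}(w)\big)\ge K\epsilon/32$.*
3. *The losses of any function on $D_{a,0}$ and $D_{a,1}$ sum to at least $K\epsilon/2$.*

*Proof.* **The marginal.** Let $q\le\delta^k$ be chosen below. Put $\bar x=(5,a)$ and $Q_a=\bar x+[-\delta,\delta]^d$. With probability $q$ each, draw $x$ uniformly from $Q_a$ or from $-Q_a$. Otherwise let $x=\Sigma^{1/2}U$, where $U$ is uniform on $[-\sqrt3,\sqrt3]^d$ and
$$\Sigma=\frac{(1-2q\delta^2/3)I-2q\,\bar x\bar x^\top}{1-2q}.$$
This makes $x$ isotropic. We call the last component the *core*.

Since $q\le10^{-3}$ and $25\le\|\bar x\|_2^2\le26$, we have $\Sigma^{1/2}=\beta I-\beta'\bar x\bar x^\top/\|\bar x\|_2^2$ with $1\le\beta\le1.002$ and $0\le\beta'\le0.03$. As $\|\bar x\|_\infty=5$ and $\|\bar x\|_1\le6$, the core satisfies
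$$\|x\|_\infty\le\sqrt3\,(1.002+0.03\cdot30/25)<2.$$

Fact 2.1 gives both density bounds for the core. The uniform distribution on $\pm Q_a$ is the law of $\pm\bar x+(\delta/\sqrt3)U$. So its projections of dimension at most $k$ have density at most $(\sqrt3/\delta)^kL_0^{-1}e^{6L_0}e^{-L_0\|x\|_2}$. The weight $q\le\delta^k$ cancels the factor $\delta^{-k}$. Hence the marginal is well-behaved, with constants depending only on $k$. Mixtures preserve isotropy and both density bounds.

Put $J=Y\cdot\mathbf 1\{x\in Q_a\}$, and let $w^\circ=(1,c)$ with $\|c\|_1\le1$. On the support outside $Q_a$ we have $w^\circ\cdot x\le4$. On $Q_a$ we have $|w^\circ\cdot x-5-c\cdot a|\le2\delta$. Under the hypothesis of item 1, it follows that outside an event of probability at most $q/(4K)$,
$$w^\circ\cdot x\ge5+2\delta\ \text{ if }J=1,\qquad w^\circ\cdot x\le5-2\delta\ \text{ if }J=0.\tag{1}$$

**Labels in the biased problem.** Take $q=K\epsilon\le\delta^k$ and $y=J$. By (1), the loss of $\sigma(T(w^\circ\cdot x-5))$ has limit at most $q/(4K)\le\epsilon$ as $T\to\infty$. This proves item 1.

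For item 2, let $h$ be the prediction of $w$ at the center of $Q_{\tilde a}$. By monotonicity and the symmetry of the cubes, the prediction is at most $h$ on half of $Q_a$, where the label is $1$. It is at least $h$ on half of $Q_{\tilde a}$, where the label is $0$. So one of the two losses is at least $(q/2)(1/2)^2=K\epsilon/8$.

Item 3 holds because the two labels differ by $1$ on a set of mass $q$.

**Labels in the unbounded problem.** Take $q=\delta^k$ and $g=2\sqrt{K/q}\ge2$. Let $r(t)$ be $0$ below $5-\delta$, be $1$ above $5+\delta$, and be linear in between. Put
$$\sigma_0(t)=t+g\,r(t),\qquad y_0=x_1+gJ.$$
The slopes of $\sigma_0$ are $1$ and $1+\sqrt{K/\delta^{k+2}}\le\kappa$. We have
$$\sigma_0(w^\circ\cdot x)-y_0=c\cdot x'+g\,(r(w^\circ\cdot x)-J).$$
By (1), the loss of $w^\circ$ is at most $2+2g^2q/(4K)=4$.

In item 2, the labels on $Q_a$ exceed those on $Q_{\tilde a}$ by at least $g-2\delta\ge g/2$. The previous argument gives loss at least $(q/2)(g/4)^2=K/8$. In item 3, the sum is at least $qg^2/2=2K$.

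Finally, put $s=\sqrt\epsilon/2$, $\sigma(t)=s\sigma_0(t/s)$ and $y=sy_0$, and multiply all weight vectors by $s$. This preserves slopes and multiplies losses by $\epsilon/4$. Also $\|sw^\circ\|_2\le W$. ∎

**Proof of Theorem 4.1.** Every landscape has error at least $\epsilon$. Indeed, take Gaussian $x$ and $y=\sigma(0)\pm\sqrt\epsilon$ with an independent random sign, and consider a minimizer of the objective. So we may assume that $\min(d,\Psi)$ exceeds a large constant.

Let $m=\lfloor c_0\min(d,\Psi)\rfloor$ for a small constant $c_0$, and put $\delta=1/(16m)$ and $K=m/4$. Then $m\le d-1$, $\delta\le10^{-3}$ and $1\le K\le K(\delta)$. Apply Lemma 4.2 to the vertices of a simplex and its center:
$$(a_j,Y_j)=(e_j,1)\quad(1\le j\le m),\qquad(a_0,Y_0)=\Big(\tfrac1m\textstyle\sum_{j=1}^me_j,\ 0\Big).$$

*Every mixture is $\epsilon$-corrupted.* Let $c^{(0)}=\frac1{4m}\sum_{i=1}^me_i$, and let $c^{(j)}=c^{(0)}-e_j/2$ for $j\ge1$. Each $c^{(j)}$ has $\ell_1$-norm at most $1$ and separates every pattern except the $j$th. In any mixture, some pattern has weight at most $1/(m+1)\le1/(4K)$, so item 1 applies.

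*Every neuron fails on some pattern.* Since $a_0$ is the average of $a_1,\dots,a_m$, every $w$ has $w'\cdot a_j\le w'\cdot a_0$ for some $j\ge1$. By item 2, $\max_iF_{D_{a_i,Y_i}}(w)\ge m\epsilon/128$.

Lemma 3.1 now gives an $\epsilon$-corrupted mixture with a stationary point of loss at least $m\epsilon/128$. ∎

## 5 Matching Landscapes

**Theorem 5.1 (Upper Bound).** *In both problems, every activation has a landscape with error $\lesssim\epsilon\min(d,\Psi\ln(e\Psi))$.*

The landscape will output an average of nearly optimal neurons. We therefore need to bound the loss on the convex hull of such neurons. The following result is a measure-theoretic relative of the dimension-free Helly and Carathéodory theorems of [ABMT20].

**Proposition 5.2 (Convex Hull of Good Neurons).** *Let $D$ have a well-behaved marginal, and let $S$ be a finite set on which $F_D\le\eta$. Let $\bar w\in\mathrm{conv}(S)$, $\delta\in(0,1/2]$ and $\rho=\delta\ln(1/\delta)$. Then $F_D(\bar w)\le(d+2)\eta$, and*
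$$F_D(\bar w)\lesssim\frac\eta\delta+\begin{cases}\rho^k&\text{in the biased problem},\\ \kappa^2\,\mathrm{diam}(S)^2\rho^{k+2}&\text{in the unbounded problem}.\end{cases}$$

We use the following routine estimates, proved in Appendix A.

**Claim 5.3.** *For well-behaved marginals:*

1. *If $u_1,\dots,u_j$ are orthonormal and $j\le k$, then $\Pr[\max_i|u_i\cdot X|\le t]\lesssim t^j$.*
2. *In the unbounded problem, $\|\sigma(w\cdot x)-\sigma(\tilde w\cdot x)\|\gtrsim\|w-\tilde w\|_2$.*
3. *There is a finite set $\mathcal N$, independent of $D$, with $\min_{\mathcal N}F_D\lesssim\epsilon$ for every $\epsilon$-corrupted $D$.*

**Proof of Proposition 5.2.** Suppose that $w$ is a convex combination of $w_1,\dots,w_j\in S$. By monotonicity, $\sigma(w\cdot X)$ lies between the smallest and the largest $\sigma(w_i\cdot X)$. Hence $F_D(w)\le j\eta$, and Carathéodory's theorem gives the first bound.

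Let $S_j$ be the set of convex combinations of at most $2^{j-1}$ points of $S$. Then $F_D\le2^{k-1}\eta$ on $S_k$, so we may assume that $\bar w\notin S_k$.

**A random orthonormal frame.** We construct random points $w_1,\dots,w_k\in S_k$, with $w_1\in S$, whose directions $u_j=(w_j-\bar w)/\|w_j-\bar w\|_2$ are orthonormal and have mean zero.

At step $j$ we hold a finitely supported law $\mu_j$ on $S_j$ with mean $\bar w$. Every point $w$ in its support satisfies $w-\bar w\perp u_1,\dots,u_{j-1}$. Such a $\mu_1$ exists because $\bar w\in\mathrm{conv}(S)$. Draw $w_j$ from $\mu_j$ reweighted by $\|w-\bar w\|_2$. Then $u_j$ has conditional mean zero.

Now consider the laws on the support of $\mu_j$ under which $(w-\bar w)\cdot u_j$ has mean zero. They form a polytope that contains $\mu_j$, and its vertices are supported on at most two points. Write $\mu_j$ as a mixture of vertices, and let $\mu_{j+1}$ be the law of the mean of the chosen vertex. This law has the properties required for step $j+1$.

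Below, $\mathbf E_u$ and $\Pr_u$ refer to the frame, which is independent of $(X,y)$.

**Balanced points.** Call $X$ *balanced* if, for each sign $s\in\{\pm1\}$, some $j$ has $\Pr_u[s\,u_j\cdot X\ge0]\ge\delta$. For balanced $X$, let $s$ be the sign of $\sigma(\bar w\cdot X)-y$. Whenever $s\,u_j\cdot X\ge0$, the neuron $w_j$ errs by at least as much as $\bar w$. Thus
$$(\sigma(\bar w\cdot X)-y)^2\le\frac1\delta\sum_j\mathbf E_u(\sigma(w_j\cdot X)-y)^2.$$
So balanced points contribute at most $k2^{k-1}\eta/\delta$ to the loss.

**Unbalanced points.** Let $\mathcal B$ be the set of unbalanced points. Put $\Lambda=(k+2)L^{-1}\ln(1/\delta)\ge1$, and define
$$a(X)=\sum_j\mathbf E_u|u_j\cdot X|,\qquad\tau(X)=\sum_j\mathbf E_u(|u_j\cdot X|-\Lambda)_+.$$
The exponential tails give $\mathbf E[\tau^2]\lesssim e^{-L\Lambda}=\delta^{k+2}$. In particular, $\Pr[\tau>\delta\Lambda]\lesssim\delta^k$.

For $X\in\mathcal B$, there is a sign $s$ with $\Pr_u[s\,u_j\cdot X\ge0]<\delta$ for all $j$. Since $u_j$ has mean zero, $\mathbf E_u|u_j\cdot X|=2\,\mathbf E_u(s\,u_j\cdot X)_+$. It follows that
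$$a(X)\le2k\delta\Lambda+2\tau(X)\qquad(X\in\mathcal B).\tag{2}$$
If also $\tau(X)\le\delta\Lambda$, Markov's inequality gives $\Pr_u[\max_j|u_j\cdot X|\le8k\delta\Lambda]\ge1/2$. By Fubini's theorem and Claim 5.3(1), such points have mass $O(\rho^k)$. Together with (2), this shows that
$$\Pr[\mathcal B]\lesssim\rho^k,\qquad\mathbf E[a^2\mathbf 1_{\mathcal B}]\lesssim\rho^{k+2}.$$

Finally,
$$|\sigma(\bar w\cdot X)-y|\le\mathbf E_u|\sigma(w_1\cdot X)-y|+\mathbf E_u|\sigma(\bar w\cdot X)-\sigma(w_1\cdot X)|.$$
The first term has second moment at most $\eta$. The second is at most $1$ in the biased problem, and at most $\kappa\,\mathrm{diam}(S)\,a(X)$ in the unbounded problem. Squaring and integrating over $\mathcal B$ completes the proof. ∎

**Proof of Theorem 5.1.** Let $\mathcal T$ be the probability simplex on $\mathcal N$, and set
$$\ell(\theta;x,y)=\sum_{w\in\mathcal N}\theta_w(\sigma(w\cdot X)-y)^2,\qquad w(\theta)=\sum_{w\in\mathcal N}\theta_ww.$$
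The objective is linear, so every stationary point is supported on the set $S$ of minimizers of $F_D$ in $\mathcal N$. By Claim 5.3(3), we may take $\eta\lesssim\epsilon$. In the unbounded problem, Claim 5.3(2) and the triangle inequality give $\mathrm{diam}(S)^2\lesssim\epsilon$.

Apply Proposition 5.2 with $\delta=1/(2\Psi\ln(e\Psi))$, so that $\rho\lesssim1/\Psi$. The term $\eta/\delta$ is $O(\epsilon\Psi\ln(e\Psi))$. The other term is $O(\Psi^{-k})$ in the biased problem and $O(\kappa^2\epsilon\Psi^{-k-2})$ in the unbounded problem. Both equal $O(\epsilon\Psi)$. ∎

## 6 The Best Constant under Gaussian Marginals

### 6.1 The ReLU

Let $\sigma(t)=t+\gamma|t|$ with $\gamma\in(0,1]$. Up to rescaling $w$, this is a leaky ReLU, and $\gamma=1$ is the ReLU.

**Theorem 6.1.** *Fix any centrally symmetric isotropic marginal with finite moments of all orders. The smallest error of a landscape for $\sigma$ is exactly $(1+\gamma^2)\epsilon$.*

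*Proof.* **Lower bound.** Put $A=\sqrt{(1+\gamma^2)\epsilon}$, and let $D_{v,t}$ have labels
$$y=At\,(v\cdot x)+A(1+\gamma t)\,|v\cdot x|.$$
Then $D_{v,0}=D_{-v,0}$, and dominated convergence gives the continuity required by Lemma 3.2.

The functions $v\cdot x$ and $|v\cdot x|$ are orthonormal. For $w=A\big(t+\frac\gamma{1+\gamma^2}\big)v$, the residual $y-\sigma(w\cdot x)$ has coordinates $\frac A{1+\gamma^2}(-\gamma,1)$. Its squared norm is $\epsilon$, and $\|w\|_2\le3\sqrt\epsilon$. So every $D_{v,t}$ is $\epsilon$-corrupted.

Apply Lemma 3.2 with $f(\theta)=w(\theta)$. In case (a), the odd part of the residual already has squared norm $\|w-Av\|_2^2\ge A^2$. In case (b), the loss is $\|y\|^2\ge A^2$.

**Upper bound.** We use the identity $\mathbf E[\sigma(w\cdot x)x]=w$, a known consequence of symmetry [GKM18]. Take $\ell(w;x,y)=\|w\|_2^2/2-y\,w\cdot x$ on the ball of radius $W+\sqrt\epsilon$.

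Write $y=\sigma(w^*\cdot x)+\xi$ with $\|w^*\|_2\le W$ and $\|\xi\|^2\le\epsilon$. Put $z=\mathbf E[\xi x]$ and $\xi'=\xi-z\cdot x$, so that $\|z\|_2^2+\|\xi'\|^2\le\epsilon$. The unique stationary point is $\hat w=\mathbf E[yx]=w^*+z$, and
$$y-\sigma(\hat w\cdot x)=\xi'+\gamma\big(|w^*\cdot x|-|\hat w\cdot x|\big).$$
Its norm is at most $\|\xi'\|+\gamma\|z\|_2\le\sqrt{(1+\gamma^2)\epsilon}$. ∎

### 6.2 Sigmoidal Activations

The instances above have noise comparable to the signal. For sigmoidals, a barrier remains when the noise is arbitrarily small relative to the signal.

**Theorem 6.2.** *For Gaussian marginals and any sigmoidal activation, every landscape has error at least $(\sqrt2-o(1))\epsilon$. Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $d$ and $\sigma$.*

*Proof.* Let $v\perp e_1$ be a unit vector, and put $z=v\cdot x$. The halfspace $H_\phi=\mathbf 1\{x_1\cos\phi+z\sin\phi\ge0\}$ is an $L^2$-limit of neurons. Decompose it orthogonally as $H_\phi=M_\phi+O_\phi+E_\phi$. Here $M_\phi=\mathbf E[H_\phi\mid x_1]$, the part $O_\phi=(H_\phi-H_{-\phi})/2$ is odd in $z$, and the remainder $E_\phi$ is even in $z$.

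Write $o_\phi=\|O_\phi\|^2$ and $e_\phi=\|E_\phi\|^2$. Halfspaces through the origin at angle $\alpha$ disagree with probability $\alpha/\pi$. Applying this to $H_{\pm\phi}$, and to two copies of $H_\phi$ with independent $z$, gives
$$o_\phi=\frac\phi{2\pi},\qquad o_\phi+e_\phi=\frac{\arccos(\cos^2\phi)}{2\pi}.$$
The derivative of $\arccos(\cos^2\phi)$ is $2\cos\phi/\sqrt{1+\cos^2\phi}$. So $e_\phi$ is increasing for small $\phi>0$, and $(o_\phi+e_\phi)/o_\phi\to\sqrt2$ as $\phi\to0$.

For small $\epsilon$, choose $\phi_0=\Theta(\epsilon)$ so that $o=o_{\phi_0}$ and $e=e_{\phi_0}$ satisfy $o+o^2/e=\epsilon$. Put $\beta=o/\sqrt e$ and $\phi_1=18\pi\epsilon\ge\phi_0$. Let $D_{v,t}$ have labels
$$y=M_\phi+a\,O_\phi+\big(1+\beta/\sqrt{e_\phi}\big)E_\phi.$$
For $t\le1/2$, take $\phi=\phi_0$ and $a=2t$. For $t\ge1/2$, take $a=1$ and let $\phi$ increase linearly to $\phi_1$.

Throughout, $\|y-H_\phi\|^2=(1-a)^2o_\phi+\beta^2\le\epsilon$, so the instances are $\epsilon$-corrupted. At $t=0$ the labels are even in $z$, so $D_{v,0}=D_{-v,0}$. The labels are bounded and converge almost everywhere along any convergent sequence of $(v,t)$. Hence Lemma 3.2 applies, with $f(\theta)$ the projection of $w(\theta)$ onto $e_1^\perp$.

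In case (a), condition on the component of $x$ orthogonal to $v$. The neuron is non-increasing in $z$ and $H_{\phi_1}$ is non-decreasing, so their conditional covariance is at most zero. Therefore $\|\sigma(w\cdot x)-H_{\phi_1}\|^2\ge o_{\phi_1}=9\epsilon$, and the loss is at least $4\epsilon$.

In case (b), the neuron is a function of $x_1$ and is therefore orthogonal to $E_\phi$. Its loss is at least
$$(\sqrt{e_\phi}+\beta)^2\ge\frac{(o+e)^2}e=\frac{o+e}o\,\epsilon,$$
and the last ratio tends to $\sqrt2$. ∎

## 7 Second-Order Stationary Points

Assume now that $G_D$ is twice continuously differentiable for boundedly supported $D$. A stationary point $\theta$ is *second-order stationary* if $h^\top\nabla^2G_D(\theta)h\ge0$ whenever $\theta+h\in\mathcal T$ and $\nabla G_D(\theta)\cdot h=0$. Every local minimum has this property.

A bound on the number of parameters is now necessary. To see this, subtract $\frac\epsilon2\|\theta\|_2^2$ from the objective of Theorem 5.1. By strict concavity, every second-order stationary point is a vertex. By stationarity, its loss is at most $\min_{\mathcal N}F_D+\epsilon\lesssim\epsilon$.

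**Theorem 7.1.** *There is a constant $c=c(k)>0$ with the following property. Let $r\ge2$ and $d\ge\Gamma$. Consider any sigmoidal activation in the biased problem, or a suitable activation in the unbounded problem. Every objective with $p\le\Gamma^r$ parameters has, on some $\epsilon$-corrupted well-behaved instance, a second-order stationary point of loss*
$$\gtrsim\epsilon\,\Gamma^{c/(r\ln^2r)}.$$
*The decoder may be any map from $\mathcal T$ to locally bounded measurable functions.*

Second-order stationarity depends on only $O(p^2)$ expectations, so it suffices to plant a nearly realizable labeling that changes none of them. The idea comes from statistical query lower bounds [DFTWW15, DKPZ21], but here the statistics are arbitrary and must be matched exactly. Write $\chi_S(z)=\prod_{i\in S}z_i$, with $z$ uniform on $\{\pm1\}^n$. The next lemma is proved in Appendix B.

**Lemma 7.2 (A Hidden Parity).** *For every $\varphi:\{\pm1\}^n\to\mathbb R^Q$, there are $S\subseteq[n]$ and $\mu:\{\pm1\}^n\to[-1,1]$ with $\mathbf E[\mu\varphi]=0$ and $\mathbf E[\mu\chi_S]\ge1-3Q\,2^{-n/2}$.*

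**Proof of Theorem 7.1.** Put $n=\lceil12r\log_2\Gamma\rceil$ and $t=\lfloor c_1\ln\Gamma/\ln r\rfloor$, for a small constant $c_1=c_1(k)$. We may assume that $\Gamma^{c/(r\ln^2r)}$ exceeds a large constant. Otherwise, the instance with independent label noise from the proof of Theorem 4.1 suffices. In particular, $\Gamma$ is large and $t\ge1$.

Let $B=(2en/t)^t$. This expression increases with $t$ for $t\le n$, and $n\le19r\ln\Gamma$. So for small enough $c_1$,
$$\ln B\le\frac{c_1\ln\Gamma}{\ln r}\,\ln\frac{38e\,r\ln r}{c_1}\le\frac{\ln\Gamma}{10k}.$$
Put $\delta=10^{-3}B^{-3}$ and $K=\Gamma^{c/(r\ln^2r)}/28$. For small $c$ we have $1\le K\le\sqrt\Gamma\le K(\delta)$, so Lemma 4.2 applies.

**Parities are nearly separable.** This step follows [Dan16]. Let $m\le B\le d-1$ be the number of subsets of $[n]$ of size at most $t$. Define $a_z=\frac1m(\chi_T(z))_{|T|\le t}$, padded with zeros.

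Fix $S\subseteq[n]$, and let $N_S(z)$ count the $i\in S$ with $z_i=-1$. By Hoeffding's inequality, $N_S$ lies in a fixed set of $t+1$ consecutive integers in $[0,n]$, except with probability $2e^{-t^2/(2n)}$. Let $P$ be the polynomial of degree at most $t$ that equals $(-1)^j$ at each of these integers $j$. Lagrange's formula gives $|P|\le(2n)^t/t!\le B$ on $[0,n]$.

Let $c_S$ be the vector of Fourier coefficients of $P(N_S(z))$, divided by $mB$. Then $\|c_S\|_1\le1$. Outside the exceptional event, $\chi_S(z)\,c_S\cdot a_z=1/(m^2B)\ge4\delta$.

**Planting a parity.** For $\mu:\{\pm1\}^n\to[-1,1]$, define
$$D_\mu=\mathbf E_z\Big[\tfrac{1+\mu(z)}2D_{a_z,1}+\tfrac{1-\mu(z)}2D_{a_z,0}\Big].$$
Let $\theta$ minimize the objective for $\mu\equiv0$. By Lemma 4.2(3), its decoded hypothesis has loss at least $K\epsilon/4$ on that instance.

Let $\varphi(z)$ list the differences between $D_{a_z,1}$ and $D_{a_z,0}$ in the gradient at $\theta$, the Hessian at $\theta$, and the loss of this hypothesis. It has $Q\le3p^2$ entries. Take $S$ and $\mu$ from Lemma 7.2. Since $\mathbf E[\mu\varphi]=0$, the point $\theta$ is second-order stationary for $D_\mu$, and its loss is still at least $K\epsilon/4$.

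In $D_\mu$, the patterns not separated by $c_S$ have weight at most
$$2e^{-t^2/(2n)}+\frac{1-\mathbf E[\mu\chi_S]}2\le2\Gamma^{-c_1^2/(152r\ln^2r)}+5\Gamma^{-4r}\le\frac1{4K},$$
provided that $c\le c_1^2/152$. By Lemma 4.2(1), $D_\mu$ is $\epsilon$-corrupted. ∎

If the minimizer $\theta$ is interior and has a positive definite Hessian, it is a strict local minimum for $D_\mu$.

## References

- [ABMT20] K. Adiprasito, I. Bárány, N. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.
- [CMW24] B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784.
- [Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- [DFTWW15] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA 2015.
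- [DGKKS20] I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, M. Soltanolkotabi. Approximation schemes for ReLU regression. COLT 2020.
- [DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Hardness of learning a single neuron with adversarial label noise. AISTATS 2022.
- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. COLT 2021.
- [DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. NeurIPS 2020.
- [DKTZ22] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning a single neuron with adversarial label noise via gradient descent. COLT 2022.
- [GGKS23] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS 2023.
- [GKM18] S. Goel, A. Klivans, R. Meka. Learning one convolutional layer with overlapping patches. ICML 2018.
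- [JAAKK22] Z. Ji, K. Ahn, P. Awasthi, S. Kale, S. Karp. Agnostic learnability of halfspaces via logistic loss. ICML 2022.
- [KKV01] P. Kainen, V. Kůrková, A. Vogt. Continuity of approximation by neural networks in $L_p$ spaces. *Ann. Oper. Res.*, 2001.
- [KLT09] A. Klivans, P. Long, A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. RANDOM 2009.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- [Mar76] R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.
- [Mil65] J. Milnor. *Topology from the Differentiable Viewpoint*. 1965.
- [PTAS27] A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.
- [WZDD23] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning a single neuron via sharpness. ICML 2023.
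- [ZWDD25] N. Zarifis, P. Wang, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. COLT 2025.

## A Omitted Proofs from Section 5

**Proof of Claim 5.3.**

*Item 1.* For $X=x$, this follows from the density bound. Let $X=(x,1)$. We may change the orthonormal basis of $\mathrm{span}(u_1,\dots,u_j)$ at the cost of replacing $t$ by $\sqrt j\,t$, and we may assume that the new $t$ is at most $1/3$. Choose the basis so that $u_i=(a_i,0)$ for $i<j$, and $u_j=(s\,a_j,\sqrt{1-s^2})$ with $s\in[0,1]$.

If $s=0$, the event is empty. Otherwise $a_1,\dots,a_j$ are orthonormal, and the event confines $(a_i\cdot x)_{i\le j}$ to a box of volume $(2t)^j/s$. If $s\ge1/2$, we are done. If $s<1/2$, then $|a_j\cdot x|\ge1/(2s)$ on the box. The density there is at most $L^{-1}e^{-L/(2s)}\le2s/L^2$, which again gives $O(t^j)$.

*Item 2.* We have $|\sigma(s)-\sigma(t)|\ge|s_+-t_+|$. The odd part of $(w\cdot x)_+-(\tilde w\cdot x)_+$ is $(w-\tilde w)\cdot x/2$. Integrating over the disc of radius $R$ in a plane that contains $w$ and $\tilde w$ gives
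$$\|\sigma(w\cdot x)-\sigma(\tilde w\cdot x)\|^2\ge\frac{\pi LR^4}{16}\|w-\tilde w\|_2^2.$$

*Item 3.* Let $\lambda$ be the Lipschitz constant of $\sigma$. By isotropy, $\|\sigma(w\cdot X)-\sigma(\tilde w\cdot X)\|\le\lambda\|w-\tilde w\|_2$. In the unbounded problem, take a $(\sqrt\epsilon/\lambda)$-net of the ball of radius $W$.

In the biased problem, choose $B$ with $\sigma(B\epsilon)\ge1-\sqrt\epsilon$ and $\sigma(-B\epsilon)\le\sqrt\epsilon$. Scale any longer vector $w$ down to norm $B$. This changes the prediction by at most $\sqrt\epsilon$ outside the slab $|w\cdot X|\le\epsilon\|w\|_2$, and the slab has mass $O(\epsilon)$ by item 1. So a $(\sqrt\epsilon/\lambda)$-net of the ball of radius $B$ suffices. ∎

## B Omitted Proofs from Section 7

**Proof of Lemma 7.2.** We down-weight the points where $\varphi$ is large, as in Maronna's estimator of scatter [Mar76]. Put $\tau=2^{-n/2}$ and fix $\zeta>0$. For $M\succ0$, let $\omega_M=1/(1+\tau\varphi^\top M^{-1}\varphi)$. The map
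$$M\mapsto\zeta I+\mathbf E[\omega_M\varphi\varphi^\top]$$
is continuous and preserves the compact convex set $\{\zeta I\preceq M\preceq\zeta I+\mathbf E[\varphi\varphi^\top]\}$. Let $M$ be a fixed point, and put $\omega=\omega_M$ and $\psi=M^{-1/2}\varphi$.

Then $\mathbf E[\omega\psi\psi^\top]=I-\zeta M^{-1}$. Hence $\mathbf E[\omega\|\psi\|_2^2]\le Q$, and $\mathbf E[1-\omega]=\tau\,\mathbf E[\omega\|\psi\|_2^2]\le\tau Q$.

By Parseval's identity, the vectors $b_S=\mathbf E[\omega\chi_S\psi]$ satisfy $\sum_S\|b_S\|_2^2=\mathbf E[\omega^2\|\psi\|_2^2]\le Q$. Choose $S$ with $\|b_S\|_2^2\le\tau^2Q$, and let $\mu_0=\omega\,(\chi_S-b_S\cdot\psi)$. Then
$$|\mu_0|\le\frac{1+\|b_S\|_2\|\psi\|_2}{1+\tau\|\psi\|_2^2}\le1+\frac{\|b_S\|_2^2}{4\tau}\le1+\frac{\tau Q}4,$$
$$\mathbf E[\mu_0\chi_S]=\mathbf E[\omega]-\|b_S\|_2^2\ge1-2\tau Q,$$
$$\|\mathbf E[\mu_0\varphi]\|_2=\|\zeta M^{-1/2}b_S\|_2\le\sqrt{\zeta Q}.$$

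The function $\mu=\mu_0/(1+\tau Q/4)$ takes values in $[-1,1]$ and has $\mathbf E[\mu\chi_S]\ge1-3\tau Q$. Let $\zeta\to0$ along a subsequence on which $S$ is constant and $\mu$ converges. The limit also satisfies $\mathbf E[\mu\varphi]=0$. ∎
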